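\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{\emph{#1.}}}
\newtheorem{theorem}{Theorem}
\newcommand{\sA}{\sigma^1_{\text{Alice}}}
\newcommand{\sB}{\sigma^1_{\text{Bob}}}

\begin{document}

\title{One Bond is Enough:\\A Short Proof of Goharshady's Escrow Extortion Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bob is selling a physical good to Alice, and their only protection against each other is an escrow smart contract with no arbiter. Goharshady proved that if the parties are rational, the escrow satisfies six basic axioms, and Bob can fund Turing-complete auxiliary contracts that check signed records of the escrow, then Bob can be paid without delivering. His proof makes Bob replay the escrow inside one auxiliary contract and uses a second one to keep the two plays consistent. We give a shorter proof in the same model. Bob posts a single bond, which goes to Alice if he backs down from claiming delivery. Each party can then guarantee a certain payoff whatever the other does, and these two guarantees leave extortion as the only outcome of a pure Nash equilibrium. An example shows that the remaining auxiliary contract cannot be dropped.
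\end{abstract}

\section{Introduction} \label{sec:intro}

\paragraph{Two-party Escrows} Alice wants a physical good that Bob offers for $x>0$ units of currency, but neither is willing to go first. A smart contract can hold their money while the good is in transit. However, it cannot see the parcel, so without an arbiter it must settle the sale on the word of the two parties. The usual design, found in BitHalo~\cite{bithalo}, takes a deposit from each side and destroys both deposits if their accounts differ.

\paragraph{Extortion} Goharshady~\cite{goh} observed that this penalty can be turned against the buyer. If Bob is certain to claim delivery, then contradicting him costs Alice more than paying for nothing. The main theorem of~\cite{goh} says that on a Turing-complete blockchain, a rational seller can extort a rational buyer in this way in every two-party escrow satisfying six axioms. The difficulty is that Bob's threat need not be credible: once Alice has denied delivery, he may well prefer to give in.

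\paragraph{The Two-contract Proof} In~\cite{goh}, Bob binds himself in two stages. A \emph{commitment contract} runs a copy of the escrow, to which he forwards both parties' calls, and fines him unless he follows an announced strategy in the copy. A \emph{uniqueness contract} fines him if Alice exhibits two partial runs in which his strategies differ. The second fine is chosen to outweigh both the first fine and the escrow. From these, Alice deduces how Bob will act in the copy, then how he will act in the real escrow, and finally that she should yield. We know of no other proof of the general theorem.

\paragraph{Commitments and Bonds} Making a threat credible by staking money on it is an idea of Schelling~\cite{schelling}. In smart contracts, deposits that punish a deviator and compensate the other side appear in the colluder's contract of Dong et al.~\cite{dong}. Our bond is of this kind, and it borrows from the uniqueness contract of~\cite{goh} the device of paying Alice for evidence. Hall-Andersen and Schwartzbach~\cite{has} study games in which a contract can play irrevocably on a party's behalf, and Landis and Schwartzbach~\cite{ls} analyze two specific escrows in that model. These works take binding commitment as a primitive. Here it has to be constructed, since an escrow may only accept calls signed with a key that Bob remains free to use.

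\paragraph{Our Contribution} The theorem is due to~\cite{goh}. Working in its model, which we restate in Section~\ref{sec:general}, we add the following:
\begin{compactitem}
  \item We replace the two auxiliary contracts by one bond with one rule. There is no second play of the escrow, and hence no consistency between plays to enforce. If the escrow's payoffs lie in $[-m,m]$, Bob locks up $2m+1$ units instead of $6m+4$.
  \item We replace Alice's chain of deductions by two payoff bounds that hold against arbitrary behavior. The point is that the bond both fines Bob and \emph{insures} Alice. The bounds force extortion in every pure Nash equilibrium that follows the posting of the bond, whether or not it is subgame-perfect.
  \item We note that with no auxiliary contract the theorem fails, so one is the minimum.
\end{compactitem}

\section{Classical Escrow with the Buyer First} \label{sec:classical}

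We begin with an example that shows what an auxiliary contract is needed for. The general proof does not depend on it.

\subsection{Specification of the Contract}

Take the BitHalo-like contract of~\cite{goh} and fix the order of the declarations. Alice deposits $2x$ and Bob deposits $x$. After the delivery period, Alice publicly declares $1$ (delivered) or $0$ (not delivered). Bob declares in a later time slot. Silence counts as $1$ for Alice and as $0$ for Bob. Matching declarations complete or cancel the sale, and a mismatch burns the deposits. The net payoffs of Alice and Bob, in this order, are:
\begin{center}
\begin{tabular}{|c||c|c|}\hline
 & Bob: $0$ & Bob: $1$\\ \hline\hline
Alice: $0$ & $(0,\,0)$ & $(-2x,\,-x)$\\ \hline
Alice: $1$ & $(-2x,\,-x)$ & $(-x,\,x)$\\ \hline
\end{tabular}
\end{center}

\subsection{Why Threats Alone Fail} \label{sec:threats}

In both rows, Bob strictly prefers to repeat Alice's declaration, whatever he has threatened beforehand. Foreseeing this, Alice declares $0$ and Bob earns nothing. This contract satisfies all the axioms below, with $m=2x$. So, an attack on every escrow cannot consist of messages and escrow moves alone.

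\section{The Bond Attack} \label{sec:bond}

\subsection{An Attack on the Buyer-first Contract}

Instead of shipping the good, let Bob lock $2x$ units in a contract that hands them to Alice if he declares $0$. The table becomes:
\begin{center}
\begin{tabular}{|c||c|c|}\hline
 & Bob: $0$ & Bob: $1$\\ \hline\hline
Alice: $0$ & $(2x,\,-2x)$ & $(-2x,\,-x)$\\ \hline
Alice: $1$ & $(0,\,-3x)$ & $(-x,\,x)$\\ \hline
\end{tabular}
\end{center}
By declaring $1$, each party now secures at least $-x$. Only one cell gives both of them that much, and in it Bob is paid. The general proof works in the same way.

\subsection{An Attack on Every Escrow Contract} \label{sec:general}

\paragraph{Axioms} Following~\cite{goh}, a strictly two-party escrow interacts only with Alice and Bob and satisfies these conditions, where a payoff is money received minus money paid:
\begin{compactenum}
  \item \textbf{Phases}: A setup phase is followed by a delivery period and then by a settlement phase of arbitrary design.
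  \item \textbf{Liveness}: The parties see the settlement through. A default action imposed on a party counts as that party's move.
  \item \textbf{Termination}: The escrow ends by a known time $t$.
  \item \textbf{Agreement}: The payoffs of Alice and Bob are $(-x,x)$ if they agree on delivery and $(0,0)$ if they agree on non-delivery.
  \item \textbf{Incentives}: Without agreement, Alice gets less than $-x$.
  \item \textbf{Boundedness}: All payoffs lie in $[-m,m]$ for some $m>0$.
\end{compactenum}

A strategy assigns an action to each history of the settlement phase at which its owner moves. By Axioms~2 and~3, a pair of strategies determines a complete \emph{run} and its payoffs. Let $(\sA,\sB)$ be a pair with which the parties agree on delivery. We say that Bob \emph{insists} in a run if each of his moves in it is the one prescribed by $\sB$. Such a run is just the run of Alice's strategy against $\sB$, and her strategy either agrees with $\sB$ or does not. Thus Axioms~4 and~5, read as in~\cite{goh}, say:
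\begin{compactitem}
  \item[($\ast$)] If Bob insists, then either the escrow's payoffs are $(-x,x)$ or Alice's payoff in it is below $-x$. The former holds when Alice plays $\sA$.
\end{compactitem}

\paragraph{Auxiliary Contracts} Bob may deploy and fund further contracts. We use the same two capabilities as the attack in~\cite{goh}. First, a contract can test whether Bob insists in a given run, as the commitment contract does. Second, a contract can validate a \emph{record} of a run, i.e.~its moves with their timestamps and signatures, as the uniqueness contract does. This means that Alice can supply a valid record of the actual run, but no valid record attributing to Bob a move that he did not make or sign at that history.

\paragraph{The Bond} Bob completes the setup and ships nothing. During the delivery period, he puts $2m+1$ units into the following contract and shows it to Alice. Its deadline $t'>t$ leaves her time for a transaction after the escrow ends.
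\begin{quote}
\emph{If, by time $t'$, Alice submits a valid record of a run in which Bob does not insist, pay the bond to her. Otherwise, return it to Bob.}
\end{quote}
The remaining game is the settlement phase together with Alice's option to claim the bond. From here on, payoffs are totals over both contracts.

\paragraph{Two Guarantees} Each party has a safe strategy.
\begin{compactitem}
  \item \emph{Bob can guarantee $-m$.} He plays $\sB$ and signs nothing else. No claim can succeed, so he is left with his escrow payoff, which is at least $-m$.
  \item \emph{Alice can guarantee $-x$.} She plays $\sA$ and afterwards claims the bond if Bob did not insist. If he insisted, she gets $-x$ by~($\ast$). If not, she gets at least $-m+(2m+1)>-x$.
\end{compactitem}

\paragraph{The Outcome} Consider any pure Nash equilibrium. Each party gets at least their guarantee, or else they would switch to their safe strategy. So Bob keeps the bond, since losing it would leave him with at most $m-(2m+1)<-m$. Hence he insists, since otherwise Alice would gain by adding a claim after time $t$. As Alice's payoff is not below $-x$, it follows from~($\ast$) that the payoffs are $(-x,x)$.

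Moreover, the two safe strategies, which yield $(-x,x)$, form such an equilibrium. If Alice deviates, she cannot win the bond and gets at most $-x$ by~($\ast$). If Bob deviates, he either still insists and gets $x$, or loses the bond and gets less than $-m$. This completes the proof of the following theorem.

\begin{theorem}[Goharshady~\cite{goh}] \label{thm:main}
Consider any strictly two-party escrow satisfying Axioms~1--6, on a Turing-complete blockchain where the seller can deploy auxiliary contracts as above. If the parties are rational, the seller can collect the price without delivering. Specifically, after he withholds the good and posts one bond of $2m+1$ units, the remaining game has a pure Nash equilibrium, and in every such equilibrium he recovers the bond, his payoff is $x$, and the buyer's payoff is $-x$.
\end{theorem}

\paragraph{Assumptions} The following comments are not needed for the proof. They compare its hypotheses with those of~\cite{goh}.
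\begin{compactitem}
  \item \textbf{Rationality.} Strategies in~\cite{goh} are pure, as here, but no solution concept is fixed for the general attack. Our conclusion covers all pure Nash equilibria, and so all their refinements. The bond also works under the move-by-move reasoning of~\cite{goh}, with no equilibrium assumed. Alice claims whenever she can. Hence, as long as Bob has followed his safe strategy, continuing gives him at least $-m$ and ceasing to insist gives him less. He therefore insists whatever Alice does, and by~($\ast$) her best response yields $(-x,x)$.

  \item \textbf{Turing-completeness and Records.} We use Turing-completeness only to program the two tests. That a move cannot be transplanted to a different history is implicit in~\cite{goh}, and is needed there too. Suppose, for instance, that Bob's declaration is the XOR of a bit he sends and an earlier bit from Alice. If transplanting were possible, she could sign both values of her bit and make the same move of Bob appear as either declaration. The uniqueness contract would then either miss a real concession or fine a faithful Bob.

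  \item \textbf{Secrets.} The proof uses only three facts about insisting: a contract can test it, Bob can ensure it without being framed, and it satisfies~($\ast$). So the bond need not publish a secret used by $\sB$. In a commit-and-reveal escrow, with unguessable nonces and records checked against the ledger, insisting can simply mean that the escrow accepts Bob's opening to $1$.

  \item \textbf{Scope.} As in~\cite{goh}, Bob can afford the auxiliary deposit, fees and interest are ignored, and Alice neither involves a third party nor deploys contracts of her own.
\end{compactitem}

\section{Conclusion} \label{sec:conclusion}

We reproved Goharshady's extortion theorem under its original axioms and contract capabilities, using a single auxiliary contract. Bob can always keep his bond, Alice can always limit her loss to the price, and the only equilibrium outcome compatible with both facts is that she pays for a good that was never sent. The buyer-first escrow shows that the number of auxiliary contracts cannot be reduced any further.

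\end{document}
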